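# Closed-Loop Identification of Nonlinear Systems under Finite-Gain Noise, With and Without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear plants, indirect closed-loop identification is consistent without a noise model. Its nonlinear versions, including Internal Controller Identification (ICI), are biased in general. We show that a nonlinear, possibly unstable plant in a given model class can still be recovered on the inputs that the loop generates. We assume a known incrementally stable controller, white Gaussian excitation, and independent experiments of length $T$. The output noise is additive, has zero mean, and is an unknown Lipschitz function of a Gaussian vector, with a known bound on its gain. Let $\kappa$ be the controller gain times the noise gain, divided by the excitation level. We first prove that no centered function of the noise can explain more than a fraction $\kappa^2/(1+\kappa^2)$ of the energy of a plant error. This constant is sharp and depends on neither the plant nor $T$. We then construct an estimator that uses no noise model. For fixed $\kappa$, the number of experiments it needs is logarithmic in the size of the model class, polynomial in the inverse accuracy, and quasi-polynomial in $T$. If the noise is only known to be bounded and uncorrelated, every estimator can need exponentially many. Finally, for noise obtained by filtering independent innovations, we give a PAC-Bayesian bound on the plant error of prediction-error methods. The guarantees are statistical, and we do not claim computational efficiency.

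## 1 Introduction

Unstable plants must be identified under feedback. The controller then carries measurement noise to the plant input, and an estimator may attribute to the plant a pattern that belongs to the noise. Linear theory offers two remedies [2].

*Direct methods* fit the plant together with a noise model. For nonlinear systems, prediction-error theory shows that the best predictor is learned [3]. Passing from the predictor to the plant requires an informative experiment, and this is usually assumed. The finite-sample analysis of [4] postulates identifiability. The consistency theorem of [5] assumes persistent excitation, stable predictors, and an input independent of the noise. Closed-loop excitation is established in [6,7], but for measured states, linear parameterizations, and independent process noise.

*Indirect methods* fit the response to the external excitation and need no noise model. The dual-Youla scheme [8] also returns a plant that the controller stabilizes. Its nonlinear counterparts rely on a high signal-to-noise ratio [9,10], while instrumental-variable methods treat special structures such as Hammerstein models [11]. Recently, Meroi, Boroujeni, Massai and Ferrari-Trecate [1] parameterized all plants stabilized by an incrementally stable controller through ICI. As they point out, their indirect estimator retains a bias outside the linear case. Their PAC-Bayesian certificate concerns the prediction loss and does not detect this bias.

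This leaves a basic question: can a general nonlinear plant be identified in closed loop without modeling the noise? In principle, importance weighting turns closed-loop data into open-loop data, as in the causal analysis of sequential treatments [12]. Its variance, however, is in general exponential in the horizon [13].

**Contributions.** Under Assumptions 1 and 2 below, and without assuming that the plant is stable or smooth:

1. We prove a sharp informativity inequality, with the constant of the linear Gaussian case (Theorem 1).
2. For a finite class containing the plant, we give an estimator with no noise model whose sample complexity, for fixed $\kappa$, is quasi-polynomial in the horizon (Theorem 2). It extends to Lipschitz-parameterized ICI classes (Corollary 1).
3. We show that replacing Assumption 2 by amplitude and covariance bounds makes the sample complexity exponential (Proposition 1).
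4. For noise with independent innovations, we bound the plant error by the excess prediction loss and a PAC-Bayesian complexity term (Theorem 3).

For an additive Gaussian channel without feedback, Klartag and Ordentlich [14] proved maximal-correlation and entropy-contraction bounds with the constant of Theorem 1. Our proof combines a Harnack inequality of the type in [15] with the Prékopa–Leindler argument of [16]. Testing residuals against a known randomization is the principle of g-estimation [17]. Re-simulating a loop from residuals is used in [18], and balancing moments in place of importance weighting is familiar in causal inference [19]. The main new step, Lemma 2, shows that balancing against the whole noise trajectory has quasi-polynomial cost. Its use of hyperbolic functions in a trace Poincaré inequality follows [20].

### 1.1 Notation

Signals on $\{0,\dots,T-1\}$ are stacked into vectors, $x_{i:j}$ denotes a truncation, and $\|\cdot\|$ is the Euclidean or induced norm. The *gain* of an operator is its incremental $\ell_2$ gain. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $\operatorname{clip}_c$ for the projection onto $[-c,c]$. The letters $C,c>0$ otherwise denote universal constants. All maps are measurable.

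We use the following standard facts. In (F1) and (F2), $f$ is an $L$-Lipschitz function of a standard Gaussian vector with law $\mathcal N$.

- **(F1)** For scalar $f$, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$ [21].
- **(F2)** For every law $Q$, $\big|\|f\|_{L^2(Q)}-\|f\|_{L^2(\mathcal N)}\big|\le L\sqrt{2\,\mathrm{KL}(Q\|\mathcal N)}$. This follows from Talagrand's transport inequality [21].
- **(F3)** $\log\mathbb E_Pe^{f}=\sup_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}$ for any law $P$ and function $f$ [22].
- **(F4)** If $\tau\in(0,1)$ and nonnegative functions satisfy $f(\tau x+(1-\tau)x')\ge f_1(x)^\tau f_2(x')^{1-\tau}$, then $\int f\ge(\int f_1)^\tau(\int f_2)^{1-\tau}$ (Prékopa–Leindler).
- **(F5)** Let $\varrho_k$ be independent standard Gaussians. Let $R_k$ be symmetric $n\times n$ matrices determined by $\varrho_1,\dots,\varrho_{k-1}$. Then $\mathbb E\operatorname{tr}\exp\sum_k(\varrho_kR_k-R_k^2/2)\le n$ [23].
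- **(F6)** If $X$ is square integrable and $Y=X+W$, with $W$ an independent standard Gaussian vector, then $\mathbb E\|X-\mathbb E[X|Y]\|^2\le2I(X;Y)$. This follows from the I-MMSE identity [24].

## 2 Problem formulation

### 2.1 Closed-loop system and noise

As in [1], the data are generated by

$$
\mathbf y=\mathbf G(\mathbf u)+\mathbf v,\qquad \mathbf u=\mathbf K(\mathbf y)+\mathbf r. \tag{1}
$$

The plant $\mathbf G$ is any strictly causal operator, and it includes the initial condition. We observe $N$ independent trajectories $(\mathbf u^n,\mathbf y^n)$ of (1). Each $y_t$ lies in $\mathbb R^{d_y}$, and we set $m=Td_y$.

**Assumption 1.** The controller $\mathbf K$ is known, causal and $\ell_2$-stable, with gain at most $\gamma_K>0$. The excitation $\mathbf r\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$ known, is independent of $\mathbf v$.

**Assumption 2 (Finite-gain noise).** We have $\mathbb E\mathbf v=0$ and $\mathbf v=\Xi(\xi)$. Here $\xi$ is a standard Gaussian vector of any dimension, independent of $\mathbf r$, and $\Xi$ is $s$-Lipschitz. The bound $s>0$ is known, but $\Xi$ is not.

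Assumption 2 covers every centered Gaussian process with covariance at most $s^2I$. It also covers centered outputs of nonlinear, time-varying, finite-gain filters driven by independent Gaussian or uniform samples. Define

$$
\kappa=\frac{\gamma_Ks}{\sigma},\qquad \rho=\frac{\kappa}{\sqrt{1+\kappa^2}} .
$$

No result requires $\kappa$ to be small.

### 2.2 Identification objective

We seek a model $\hat{\mathbf G}$ whose *plant error* $\Delta(\mathbf u)=\hat{\mathbf G}(\mathbf u)-\mathbf G(\mathbf u)$ is small for inputs generated by (1).

An ICI model [1] is defined by a strictly causal operator $\hat{\mathbf S}$ through
$$\hat{\mathbf G}(\mathbf u)=\hat{\mathbf S}\big(\mathbf u-\mathbf K(\hat{\mathbf G}(\mathbf u))\big).$$
The true operator $\mathbf S$ satisfies $\mathbf G(\mathbf u)=\mathbf S(\omega)$, where $\omega=\mathbf u-\mathbf K(\mathbf G(\mathbf u))$. Our corollaries concern the following classes, whose members are all stabilized by $\mathbf K$ [1, Theorem 1].

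**Assumption 3 (ICI class).** For $\theta$ in the unit ball of $\mathbb R^{d}$, the operator $\hat{\mathbf S}^\theta$ is strictly causal and $\ell_2$-stable, with gain at most $\gamma_S$. For some $\theta^\star$ we have $\mathbf S=\hat{\mathbf S}^{\theta^\star}$, and for a known $B$,
$$\mathbb E\|\hat{\mathbf S}^\theta(\omega)-\mathbf S(\omega)\|^2\le s^2B^2\|\theta-\theta^\star\|^2 .$$

For such models,

$$
\frac{\|\hat{\mathbf S}(\omega)-\mathbf S(\omega)\|}{1+\gamma_S\gamma_K}\le\|\Delta(\mathbf u)\|\le\Gamma\,\|\hat{\mathbf S}(\omega)-\mathbf S(\omega)\|,\qquad \Gamma=(1+\gamma_S\gamma_K)^T. \tag{2}
$$

Indeed, write $\Delta=[\hat{\mathbf G}(\mathbf u)-\hat{\mathbf S}(\omega)]+[\hat{\mathbf S}(\omega)-\mathbf S(\omega)]$. On times $0{:}t$, the first bracket has norm at most $\gamma_S\gamma_K\|\Delta_{0:t-1}\|$. This gives the left inequality directly and the right one by induction on $t$. If the models $\hat{\mathbf G}$ have gain at most $\gamma_G$, the identity $\hat{\mathbf S}(\omega)=\hat{\mathbf G}(\omega+\mathbf K(\hat{\mathbf S}(\omega)))$ allows $\Gamma=1+\gamma_G\gamma_K$ instead.

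**Example 1 (The mean response can be blind).** Let $\mathbf K=\mathbf I$ and $S_t(\omega)=\theta\sin\omega_{t-1}$, and let the $v_t$ be independent and uniform on $[-\pi,\pi]$. Then $y_t=\theta\sin(r_{t-1}+v_{t-1})+v_t$, so $\mathbb E[\mathbf y|\mathbf r]=0$ for every $\theta$. A method that learns the plant from this conditional mean, as indirect ICI does, cannot recover $\theta$.

## 3 Informativity of nonlinear feedback loops

A plant error can be mistaken for noise when it resembles a function of $\xi$. The next theorem limits this resemblance. Let $P$ be the joint law of $(\xi,\mathbf u)$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every strictly causal plant and every $T$.

**T.1** *(Hypercontractivity.)* For $f\ge0$, $q_1>1$ and $q_2=q_1+(q_1-1)/\kappa^2$,
$$\|\mathbb E[f(\mathbf u)|\xi]\|_{L^{q_2}}\le\|f(\mathbf u)\|_{L^{q_1}}.$$

**T.2** *(Informativity.)* For square-integrable $f$, $\operatorname{Var}f(\mathbf u)\le(1+\kappa^2)\,\mathbb E\operatorname{Var}(f(\mathbf u)|\xi)$. For all square-integrable $\Delta,g$ with $\mathbb Eg(\xi)=0$,

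$$
\mathbb E\|\Delta(\mathbf u)\|^2\le(1+\kappa^2)\,\mathbb E\|\Delta(\mathbf u)-g(\xi)\|^2. \tag{3}
$$

The constant cannot be reduced.

**T.3** *(Entropic form.)* For every law $Q$ of $(\xi,\mathbf u)$,
$$\mathrm{KL}(Q_\xi\|P_\xi)+\mathrm{KL}(Q_{\mathbf u}\|P_{\mathbf u})\le(1+\rho)\,\mathrm{KL}(Q\|P).$$

**Proof.** Given $\mathbf v=\mathbf x$, the input has density
$$p(\mathbf u|\mathbf x)=\varphi_\sigma\big(\mathbf u-\mathbf K(\mathbf G(\mathbf u)+\mathbf x)\big).$$
We begin by comparing these densities at the same $\mathbf u$, so that the plant drops out.

**Lemma 1.** Let $\alpha>1$. Let $\mathbf x,\mathbf x'$ be constants or strictly causal functions of $\mathbf u$, with $\|\mathbf x-\mathbf x'\|\le\ell$ on a set $E$. Then

$$
\int_Ep(\mathbf u|\mathbf x)^\alpha p(\mathbf u|\mathbf x')^{1-\alpha}\,d\mathbf u\le\exp\frac{\alpha(\alpha-1)\gamma_K^2\ell^2}{2\sigma^2}.
$$

*Proof.* Put $\mathbf k=\mathbf K(\mathbf G(\mathbf u)+\mathbf x)$, and define $\mathbf k'$ likewise. The integrand equals
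$$\varphi_\sigma\big(\mathbf u-\alpha\mathbf k-(1-\alpha)\mathbf k'\big)\,e^{\alpha(\alpha-1)\|\mathbf k-\mathbf k'\|^2/(2\sigma^2)}.$$
The first factor integrates to one, because $k_t$ and $k'_t$ depend only on $u_{0:t-1}$. On $E$ we have $\|\mathbf k-\mathbf k'\|\le\gamma_K\ell$. ∎

Lemma 1 also applies to two copies of the loop run in parallel, since they form a loop with the same $\gamma_K$ and $\sigma$.

For T.1, let $F(\xi)=\mathbb E[f|\xi]$, $F_1(\xi)=\mathbb E[f^{q_1}|\xi]$ and $\tau=q_1/q_2$, so that $\tau/(1-\tau)=q_1\kappa^2/(q_1-1)$. Hölder's inequality and Lemma 1 with $\alpha=q_1/(q_1-1)$ give

$$
F(\xi)^{q_1}\le F_1(\xi')\exp\frac{\tau\|\xi-\xi'\|^2}{2(1-\tau)} .
$$

For $\xi'=\tau\xi+(1-\tau)\zeta$, this reads $(F^{q_2}\varphi_1)(\xi)^\tau\varphi_1(\zeta)^{1-\tau}\le(F_1\varphi_1)(\xi')$. Now (F4) proves T.1.

For T.2, take $q_1=2$ and $f=1+\epsilon f_0$, with $f_0$ bounded and centered. Expanding T.1 to second order in $\epsilon$ gives $\operatorname{Var}\mathbb E[f_0|\xi]\le\rho^2\operatorname{Var}f_0$. Total variance and approximation in $L^2$ give the first claim. Inequality (3) follows because
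$$\mathbb E\|\Delta-g\|^2\ge\|\mathbb E\Delta\|^2+\mathbb E\|\Delta-\mathbb E[\Delta|\xi]\|^2 .$$
Equality holds in (3) for $T=2$, $\mathbf G=0$, $\mathbf K=\gamma_K\mathbf I$, $\mathbf v=s\xi$, $\Delta=(0,u_0)$ and $g=(0,\gamma_Kv_0)$.

For T.3, take $q_1=1+\rho$, for which $q_2$ is the conjugate exponent. Let $f=(dQ_{\mathbf u}/dP_{\mathbf u})^{1/q_1}$ and $f'=(dQ_\xi/dP_\xi)^{1/q_1}$. Then T.1 and Hölder's inequality give $\mathbb E_P[ff']\le1$. Apply (F3) to $\log(ff')$. ∎

**Remark 1 (The linear case).** In a scalar linear loop with noise spectrum $\Phi_v$, the input spectrum exceeds its excitation-driven part by the factor $1+|K|^2\Phi_v/\sigma^2$. This is the classical cost of feedback [25]. Inequality (3) shows that its worst-case value bounds nonlinear loops as well.

## 4 Identification without a noise model

### 4.1 The replay estimator

Rescale the outputs so that $s=1$. Fix $\varepsilon\in(0,1)$ and set

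$$
\bar m=4(1+\kappa^2)m,\qquad \mathsf L=(1+\kappa^2)\big(\log^2\bar m+\log(1/\varepsilon)\big).
$$

For a sufficiently large universal constant $C_0$, the tuning parameters are

$$
\lambda=e^{-C_0\mathsf L},\qquad \eta=\lambda^2,\qquad h=\frac1{3\sqrt{(1+\kappa^2)m}},\qquad \varepsilon_1=\frac{\varepsilon}{10\sqrt m}.
$$

Let $\mathcal G$ be a finite class of strictly causal plants. Given a trajectory and a candidate $\hat{\mathbf G}\in\mathcal G$, compute the residual $\hat{\mathbf v}=\mathbf y-\hat{\mathbf G}(\mathbf u)$. Then *replay* it in simulation with a fresh excitation $\mathbf r'$:

$$
\mathbf u'=\mathbf K\big(\hat{\mathbf G}(\mathbf u')+\hat{\mathbf v}\big)+\mathbf r' .
$$

If the candidate is correct, $\mathbf u$ and $\mathbf u'$ are exchangeable given $\hat{\mathbf v}$, whatever the noise law. We test this symmetry.

Choose a challenger $\mathbf G^\circ\in\mathcal G$ and a time $1\le t<T$. Truncate inputs and excitations to $0{:}t-1$, and all other signals to $0{:}t$. With $\Delta^\circ=\hat{\mathbf G}-\mathbf G^\circ$, define

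$$
\mathbf w=\Delta^\circ(\mathbf u')-\Delta^\circ(\mathbf u),\qquad \mathbf x=\hat{\mathbf v}+\tfrac12\big(\Delta^\circ(\mathbf u)+\Delta^\circ(\mathbf u')\big),
$$
$$
E_t=\{\|w_{0:t-1}\|\le\eta<\|w_{0:t}\|\},\qquad \Psi(\mathbf u,\mathbf u')=\mathbf 1_{E_t}\,\mathbf w/\|\mathbf w\| .
$$

Let $P_{\mathbf z}(\mathbf u,\mathbf u')=p(\mathbf u|\mathbf z)p(\mathbf u'|\mathbf z)$, computed with $\mathbf G^\circ$ as the plant. This density depends only on $z_{0:t-1}$. For a unit vector $a\in\mathbb R^{(t+1)d_y}$, put

$$
A(\mathbf z)=\lambda I+\int\Psi\Psi^\top P_{\mathbf z},\qquad Z(\mathbf z)=\langle A(\mathbf z)^{-1}a,\Psi\rangle,\qquad b(\mathbf z)=\lambda A(\mathbf z)^{-1}a .
$$

Then $|Z|\le1/\lambda$, $\|b\|\le1$, and

$$
\int Z(\mathbf z)\,\Psi\,P_{\mathbf z}=a-b(\mathbf z). \tag{4}
$$

Thus $Z$ is a balancing weight. When $b$ is small, the weighted mean of $\Psi$ hardly depends on the noise.

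Let $W$ be standard Gaussian on times $0{:}t-1$ and zero at time $t$. The test statistic is zero outside $E_t$, and on $E_t$ it is

$$
\psi=\frac{2\langle a,\mathbf x\rangle}{\|\mathbf w\|}\cdot\frac{\mathbb E_W\big[Z(\mathbf x+hW)\,P_{\mathbf x+hW}(\mathbf u,\mathbf u')\big]}{\varphi_\sigma(\mathbf r)\,\varphi_\sigma(\mathbf r')} . \tag{5}
$$

For each $t$, fix a $1/(16\bar m)$-net of the unit sphere with at most $(C\bar m)^m$ points. A candidate is *accepted* if it passes two tests, with averages taken over the $N$ trajectories.

- **(A)** For every challenger, every $t$ and every $a$ in the net, the average of $\operatorname{clip}_{\lambda^{-7}}(\psi)$ is at most $1/4$.
- **(B)** For each of the $m$ coordinates $\hat v_i$ of the full residual, the average of $\operatorname{clip}_{1/\varepsilon_1}(\hat v_i)$ lies in $[-\varepsilon_1,\varepsilon_1]$.

The estimator returns any accepted candidate.

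**Theorem 2.** Let Assumptions 1 and 2 hold, let $\mathbf G\in\mathcal G$, and let $\delta\in(0,1)$. Suppose that

$$
N\ge e^{C\mathsf L}\log\frac{2|\mathcal G|}{\delta}=\Big(\frac{\bar m^{\log\bar m}}{\varepsilon}\Big)^{C(1+\kappa^2)}\log\frac{2|\mathcal G|}{\delta}.
$$

With probability at least $1-\delta$, the true plant is accepted and every accepted $\hat{\mathbf G}$ satisfies

$$
\mathbb P\big(\|\hat{\mathbf G}(\mathbf u)-\mathbf G(\mathbf u)\|>\varepsilon s\big)\le\varepsilon \tag{6}
$$

for a fresh closed-loop input $\mathbf u$.

**Corollary 1.** Under Assumptions 1–3, there is an estimator that uses no noise model and
$$\big\lceil e^{C\mathsf L}\,d\,\log\big(d(2+B+\gamma_S\gamma_K)/\delta\big)\big\rceil$$
trajectories. It returns an ICI model stabilized by $\mathbf K$ that satisfies (6) with probability at least $1-\delta$.

By (2), this also bounds the error in $\mathbf S$.

### 4.2 The balancing lemma

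We need a single direction $a$ for which $b(\mathbf z)$ is small for most noise realizations. Two typical realizations can give nearly singular input laws, so Lemma 1 alone does not provide one. The following lemma shows that their second-moment matrices are nevertheless comparable.

**Lemma 2.** Let $\Psi$ be any function of $(\mathbf u,\mathbf u')$ with values in the unit ball of $\mathbb R^n$, $n\le m$. Define $A$ as above, and let $\mathbf z=\mathbf v+hW$ and $\Lambda=\log(e/\lambda)$. There is a deterministic matrix $M\succ0$ such that, for each $\delta_1\in(0,1)$, with probability at least $1-\delta_1$,

$$
D^{-1}M\preceq A(\mathbf z)\preceq DM,\qquad \log D=4\sqrt{(1+\kappa^2)\Lambda}\,\log\frac{8m}{\delta_1}.
$$

The trivial bound on $\log D$ has order $\Lambda$. The improvement to $\sqrt\Lambda$ is what makes $b$ small.

**Proof.** The vector $\mathbf z$ is a $\sqrt2$-Lipschitz function of the standard Gaussian vector $\zeta=(\xi,W_{0:t-1})$. Put $q=1/(8\sqrt{(1+\kappa^2)\Lambda})\le1/8$.

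*Step 1: centering.* For invertible $U$, let $\tilde A=UA(\mathbf z)U^\top$. Choose $U$ to minimize $\mathbb E\operatorname{tr}(\tilde A^q+\tilde A^{-q})$. A minimizer exists because $\lambda I\preceq A\preceq2I$, so the objective diverges as $\|U\|+\|U^{-1}\|\to\infty$. Differentiating along $(I+\epsilon R)U$, for all symmetric $R$, gives

$$
\mathbb EF=0,\qquad F:=\tilde A^q-\tilde A^{-q}.
$$

Let $e^{\nu_i}$ be the eigenvalues of $\tilde A$, and put $c_i=\cosh(q\nu_i)$. The Frobenius norm of $F$ satisfies $\|F\|_F^2=4\sum_i(c_i^2-1)$.

*Step 2: the score.* For fixed $(\mathbf u,\mathbf u')$, the map
$$\zeta\mapsto\sigma^{-1}\big(\mathbf K(\mathbf G^\circ(\mathbf u)+\mathbf z),\,\mathbf K(\mathbf G^\circ(\mathbf u')+\mathbf z)\big)$$
is $2\kappa$-Lipschitz. By the theorems of Rademacher and Fubini, for almost every $\zeta$ its Jacobian $J$ exists for almost every $(\mathbf u,\mathbf u')$. Fix such a $\zeta$, and write $\mathbb E_{\mathbf z}$ for expectation under $P_{\mathbf z}$.

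List the coordinates of the two excitations, divided by $\sigma$, in time order as $\varrho_k$. They are independent standard Gaussians, and

$$
\chi_j:=\partial_{\zeta_j}\log P_{\mathbf z}=\sum_k\varrho_kJ_{kj},\qquad \|J\|\le2\kappa .
$$

By strict causality, row $k$ of $J$ is determined by $\varrho_1,\dots,\varrho_{k-1}$. The Gaussian tails of $\varrho$ justify differentiating $A$ under the integral.

Work in an eigenbasis of $\tilde A$, and set $f=\tilde A^{-1/2}U\Psi$ and $X^j=\mathbb E_{\mathbf z}[ff^\top\chi_j]$. Then

$$
\mathbb E_{\mathbf z}ff^\top\preceq I,\qquad \|f\|^2=\Psi^\top A^{-1}\Psi\le1/\lambda,\qquad \partial_j\tilde A=\tilde A^{1/2}X^j\tilde A^{1/2}.
$$

*Step 3: principal submatrices.* For an index set $\mathcal I$, let $f_{\mathcal I}$ and $X^j_{\mathcal I}$ be the corresponding subvector and principal submatrix. We claim that

$$
\sum_j\|X^j_{\mathcal I}\|_F^2\le8\kappa^2\Lambda\,|\mathcal I|. \tag{7}
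$$

Define
$$Y=\frac1{4\kappa^2}\sum_j\Big(\chi_jX^j_{\mathcal I}-\tfrac12(X^j_{\mathcal I})^2\Big),\qquad R_k=\frac1{4\kappa^2}\sum_jJ_{kj}X^j_{\mathcal I}.$$
Since $\|J\|\le2\kappa$, we have $\sum_kR_k^2\preceq\sum_j(X^j_{\mathcal I})^2/(4\kappa^2)$. Therefore $Y\preceq\sum_k(\varrho_kR_k-R_k^2/2)$, and (F5) gives $\mathbb E_{\mathbf z}\operatorname{tr}e^Y\le|\mathcal I|$.

Use $\mathbb E_{\mathbf z}ff^\top\preceq I$, and then $xy\le x\log x+e^y$ with $x=\|f_{\mathcal I}\|^2$ and $y$ the largest eigenvalue of $Y$. This gives

$$
\frac{\sum_j\|X^j_{\mathcal I}\|_F^2}{8\kappa^2}\le\mathbb E_{\mathbf z}\,f_{\mathcal I}^\top Yf_{\mathcal I}\le\mathbb E_{\mathbf z}\big[\|f_{\mathcal I}\|^2\log\|f_{\mathcal I}\|^2+\operatorname{tr}e^Y\big]\le|\mathcal I|\Lambda ,
$$

which is (7). Apply (7) to $\mathcal I=\{i:c_i^2>\tau\}$ and integrate over $\tau>0$:

$$
\sum_j\sum_{i,l}\min(c_i^2,c_l^2)\,|X^j_{il}|^2\le8\kappa^2\Lambda\sum_ic_i^2. \tag{8}
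$$

*Step 4: the Poincaré inequality.* Put $\nu_\pm=(\nu_i\pm\nu_l)/2$. The divided-difference formula for the derivative of a matrix function [26, Theorem V.3.3] gives

$$
(\partial_jF)_{il}=\frac{2\cosh(q\nu_+)\sinh(q\nu_-)}{\sinh\nu_-}\,X^j_{il},
$$

with the limiting value when $\nu_-=0$. We have $\cosh(q\nu_+)\le e^{q|\nu_-|}\min(c_i,c_l)$. Also, $e^{qx}\sinh(qx)\le\sinh(2qx)\le2q\sinh x$ for $x\ge0$. Hence the coefficient of $X^j_{il}$ is at most $4q\min(c_i,c_l)$, and (8) yields

$$
\sum_j\|\partial_jF\|_F^2\le128q^2\kappa^2\Lambda\sum_ic_i^2\le2\sum_ic_i^2 .
$$

Since $\mathbb EF=0$, applying (F1) entrywise gives $4\,\mathbb E\sum_i(c_i^2-1)\le2\,\mathbb E\sum_ic_i^2$. Thus $\mathbb E\sum_ic_i^2\le2m$, and so $\mathbb E\max_ie^{2q|\nu_i|}\le8m$. Markov's inequality proves the lemma with $M=(U^\top U)^{-1}$. ∎

### 4.3 Analysis of the estimator

**Proof of Theorem 2.**

*Step 1: validity.* At fixed $\hat{\mathbf v}$, exchanging $\mathbf u$ and $\mathbf u'$ exchanges $\mathbf r$ and $\mathbf r'$. It preserves $\mathbf x$, $E_t$, $\|\mathbf w\|$ and $P_{\mathbf z}$, and it changes the sign of $\Psi$. So $\psi$ is antisymmetric. If $\hat{\mathbf G}=\mathbf G$, then $\hat{\mathbf v}=\mathbf v$ and the two inputs are conditionally i.i.d. Every clipped statistic in (A) then has mean zero.

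In Steps 2–5, fix a candidate $\hat{\mathbf G}$ and take $\mathbf G^\circ=\mathbf G$. Let $\alpha_t(\mathbf z)=\int_{E_t}P_{\mathbf z}$ and $\delta_0=\varepsilon_1^4/(32(1+\kappa^2)T)$. Suppose that for some $t$,

$$
\mathbb E\,\alpha_t(\mathbf v)\ge\delta_0. \tag{9}
$$

We show that some clipped statistic in (A) has mean at least $1/2$.

*Step 2: a balanced direction.* The set $\{\xi:\alpha_t(\mathbf v)\ge\delta_0/2\}$ has probability at least $\delta_0/2$. By (F1), the mean distance from $\xi$ to this set is at most $\sqrt{2\log(2/\delta_0)}$. Also, $\mathbb E\|hW\|^2\le1/9$. By Markov's inequality, with probability above $1/2$ the point $\mathbf z=\mathbf v+hW$ lies within $\ell=4\sqrt{2\log(2/\delta_0)}+1$ of a point where $\alpha_t\ge\delta_0/2$. For such $\mathbf z$, Cauchy–Schwarz and Lemma 1 for the doubled loop give

$$
\operatorname{tr}A(\mathbf z)\ge\alpha_t(\mathbf z)\ge(\delta_0/2)^2e^{-2\kappa^2\ell^2}\ge e^{-C\mathsf L}.
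$$

Apply Lemma 2 with $\delta_1=1/(512\bar m^2)$, so that $\log D\le C\sqrt{C_0}\,\mathsf L$. The event of the lemma intersects the one just described. Hence $\|M\|\ge e^{-C\mathsf L}/(mD)$.

Let $a$ be a top eigenvector of $M$. On the event of the lemma, $\|b\|^2\le\lambda\,a^\top A^{-1}a\le\lambda D/\|M\|$. Therefore

$$
\mathbb E\|b(\mathbf z)\|^2\le\delta_1+\lambda\,mD^2e^{C\mathsf L}\le2\delta_1
$$

once $C_0$ is large. Since $b$ is $1$-Lipschitz in $a$, some point of the net satisfies

$$
\|b(\mathbf z)\|_{L^2}\le1/(8\bar m). \tag{10}
$$

Fix this $a$.

*Step 3: an identity for the mean.* We have $\hat{\mathbf v}=\mathbf v-\Delta(\mathbf u)$, so $\mathbf x=\mathbf v+\mathbf w/2$. Given $\mathbf v$, the recorded and replayed inputs have joint density

$$
\varphi_\sigma(\mathbf r)\varphi_\sigma(\mathbf r')=p(\mathbf u|\mathbf v)\,p(\mathbf u'|\mathbf v+\mathbf w), \tag{11}
$$

which cancels the denominator in (5). For fixed $(\mathbf u,\mathbf u')$, absorb the shift $w_{0:t-1}/2$ into the Gaussian vector $hW$. This produces the factor $e^{\beta-\beta_0}$, where
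$$\beta=\frac{\langle W,\mathbf w\rangle}{2h},\qquad\beta_0=\frac{\|w_{0:t-1}\|^2}{8h^2}.$$

Let $\tilde{\mathbb E}$ denote expectation when $\mathbf v$ and $W$ are independent, $\mathbf z=\mathbf v+hW$, and $(\mathbf u,\mathbf u')\sim P_{\mathbf z}$. Then

$$
\mathbb E\psi=\tilde{\mathbb E}\Big[Z(\mathbf z)\Big(\langle a,\Psi\rangle+\frac{2\langle a,\mathbf v\rangle}{\|\mathbf w\|}\Big)e^{\beta-\beta_0}\Big].
$$

Under $\tilde{\mathbb E}$ the inputs are exchangeable. The exchange reverses the signs of $Z$, $\Psi$ and $\beta$. Averaging over it and using $2\beta/\|\mathbf w\|=\langle W,\Psi\rangle/h$ on $E_t$, we get

$$
\mathbb E\psi=\tilde{\mathbb E}\Big[Z(\mathbf z)\,e^{-\beta_0}\Big(\langle a,\Psi\rangle\cosh\beta+\langle a,\mathbf v\rangle\frac{\langle W,\Psi\rangle}{h}\,\frac{\sinh\beta}{\beta}\Big)\Big]. \tag{12}
$$

*Step 4: evaluating the mean.* By (F1), $\mathbb E\langle a,\mathbf v\rangle^2\le1$. Hence

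$$
\big\|1+|\langle a,\mathbf v\rangle|\,\|W\|/h\big\|_{L^2}\le1+\sqrt m/h\le\bar m. \tag{13}
$$

On $E_t$, both $e^{-\beta_0}\cosh\beta$ and $e^{-\beta_0}\sinh\beta/\beta$ lie between $1-\eta^2/h^2$ and $e^{\eta\|W\|/h}$. Since $\eta\bar m\le1$, these endpoints are within $C\eta\bar m$ of $1$ in $L^2$. Replacing both factors by $1$ therefore changes (12) by at most $C\eta\bar m^2/\lambda\le1/8$.

By (4), what remains is

$$
\tilde{\mathbb E}\big\langle a-b(\mathbf z),\ a+\langle a,\mathbf v\rangle W/h\big\rangle .
$$

The part without $b$ equals $1$ for every noise law, because $W$ is centered and independent of $\mathbf v$. The part with $b$ has magnitude at most $1/8$, by (10) and (13). Thus $\mathbb E\psi\ge3/4$.

*Step 5: clipping.* On $E_t$, the first factor of (5) has magnitude at most $1+2|\langle a,\mathbf v\rangle|/\eta$. To bound the second moment of the other factor, use $|Z|\le1/\lambda$ and Jensen's inequality in $W$. Then apply Lemma 1, with $\alpha=2$, to the doubled loop with noises $(\mathbf x+hW,\mathbf x+hW)$ and $(\mathbf v,\mathbf v+\mathbf w)$.

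Given $\mathbf v$ and $W$, these noises are strictly causal in $(\mathbf u,\mathbf u')$. On $E_t$, their squared distance over times $0{:}t-1$ is at most $2h^2\|W\|^2+\eta^2/2$. With (11), this gives

$$
\mathbb E\psi^2\le\frac{C}{\lambda^2\eta^2}\,\mathbb E\,e^{\kappa^2(2h^2\|W\|^2+\eta^2/2)}\le C\lambda^{-6},
$$

since $4\kappa^2h^2\le4/(9m)$ and $\kappa\eta\le1$. Clipping changes the mean by at most $\lambda^7\mathbb E\psi^2\le1/4$. So (9) implies that the clipped mean is at least $1/2$.

*Step 6: concentration.* There are at most $|\mathcal G|^2T(C\bar m)^m$ averages in (A) and $m|\mathcal G|$ in (B). For the stated $N$, Hoeffding's inequality gives an event of probability at least $1-\delta$ with two properties. Every average in (A) is less than $1/4$ from its mean, and every average in (B) is within $\varepsilon_1/2$ of its mean. We work on this event.

Clipping at $1/\varepsilon_1$ changes a number $x$ by at most $\varepsilon_1x^2/4$. Since $\mathbb Ev_i=0$ and $\mathbb Ev_i^2\le1$,

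$$
\big|\mathbb E\operatorname{clip}_{1/\varepsilon_1}(v_i-\mu)+\mu\big|\le\varepsilon_1(1+\mu^2)/4\qquad\text{for all }\mu\in\mathbb R. \tag{14}
$$

Step 1 and (14) with $\mu=0$ show that $\mathbf G$ is accepted.

*Step 7: accepted candidates are accurate.* Let $\hat{\mathbf G}$ be accepted. By Step 5, (9) fails for every $t$. Let $\mathbf u,\mathbf u'$ now be two runs of the true loop with the same noise and independent excitations. Since $w_0=0$, the events $E_t$ cover $\{\|\Delta(\mathbf u)-\Delta(\mathbf u')\|>\eta\}$. This event therefore has probability at most $T\delta_0$.

Let $\mu_i$ be a median of the coordinate $\Delta_i(\mathbf u)$, and put $f_i=\operatorname{clip}_1(\Delta_i-\mu_i)$. As $f_i$ has median zero, $\mathbb Ef_i^2\le2\operatorname{Var}f_i$. By T.2,

$$
\mathbb Ef_i^2\le(1+\kappa^2)\,\mathbb E\big(f_i(\mathbf u)-f_i(\mathbf u')\big)^2\le(1+\kappa^2)(\eta^2+4T\delta_0)\le\varepsilon_1^4/4. \tag{15}
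$$

Test (B) gives $|\mathbb E\operatorname{clip}_{1/\varepsilon_1}(v_i-\Delta_i)|\le1.5\varepsilon_1$. Replacing $\Delta_i$ by $\mu_i$ changes this mean by at most $(2/\varepsilon_1)\mathbb E|f_i|\le\varepsilon_1$. So the monotone function $\mu\mapsto\mathbb E\operatorname{clip}_{1/\varepsilon_1}(v_i-\mu)$ has magnitude at most $2.5\varepsilon_1$ at $\mu_i$. By (14), it is at most $-3.5\varepsilon_1$ at $4\varepsilon_1$ and at least $3.5\varepsilon_1$ at $-4\varepsilon_1$. Hence $|\mu_i|\le4\varepsilon_1$.

Finally, (15) gives $\mathbb P(|\Delta_i-\mu_i|>\varepsilon_1)\le\varepsilon_1^2/4$. Outside an event of probability at most $m\varepsilon_1^2/4\le\varepsilon$, we conclude that $\|\Delta(\mathbf u)\|\le5\varepsilon_1\sqrt m\le\varepsilon$. ∎

**Proof of Corollary 1.** Let $s=1$, $\iota=\varepsilon\delta/\sqrt N$ and $h_0=\iota/\sqrt{(1+\kappa^2)m}$. Let $\mathcal G$ consist of the models on a net of the parameter ball with radius $\iota h_0/(\Gamma(1+B))$. By (2), some $\mathbf G_0\in\mathcal G$ has $\mathbb E\|\mathbf G_0(\mathbf u)-\mathbf G(\mathbf u)\|^2\le\iota^2h_0^2$.

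Add artificial noise $h_0W_0$ to each recorded output, with $W_0$ standard Gaussian. Compare the resulting trajectory with one generated by the plant $\mathbf G_0$ and the noise $\mathbf v+h_0W_0$. Given $\mathbf v$, both laws have Gaussian one-step conditionals with equal covariances. By the chain rule, the divergence of the first from the second is at most

$$
\frac{\mathbb E\|\mathbf G_0(\mathbf u)-\mathbf G(\mathbf u)\|^2}{2h_0^2}+\frac{\kappa^2h_0^2m}{2}\le\iota^2 .
$$

By Pinsker's inequality, the two laws of $N$ trajectories are within $\varepsilon\delta$ in total variation. The same holds for a fresh input.

Theorem 2 applies to the second system, whose noise gain is at most $\sqrt2$. Run its estimator on the modified data, recomputing $\mathbf r$ from (1). The guarantee transfers to the true system with $\varepsilon$ and $\delta$ multiplied by constants. Finally,
$$\log|\mathcal G|\le Cd\Big[T\log(1+\gamma_S\gamma_K)+\log\frac{(2+B)N\bar m}{\varepsilon\delta}\Big],$$
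so the stated $N$ suffices after rescaling $\varepsilon$ and $\delta$. ∎

### 4.4 Covariance bounds are not enough

Linear theory constrains the noise through its spectrum. For nonlinear plants, this cannot replace Assumption 2.

**Proposition 1.** Let $\mathbf K=\mathbf I$, $\sigma=1$ and $T>100$. There are two scalar systems with the following properties. Their plants have gain at most $2$ and are stabilized by $\mathbf K$. Their noises are centered, uncorrelated and bounded by $1$. For any estimator, one of the systems satisfies
$$\mathbb P\big(\|\hat{\mathbf G}(\mathbf u)-\mathbf G(\mathbf u)\|\ge1\big)\ge\tfrac12-C(N+1)e^{-cT},$$
where the probability is over the data and a fresh input.

**Proof.** Let $n=T-1$, and let $\epsilon,\epsilon_0,\dots,\epsilon_{n-1}$ be independent uniform signs. In both systems, $v_t=\epsilon_t(1+\epsilon)/2$ for $t<n$. The first has $\mathbf G=0$ and $v_n=\epsilon$. The second has $v_n=-\epsilon$, and its plant vanishes except for
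$$G_n(\mathbf u)=2\operatorname{clip}_1\big(\|u_{0:n-1}\|-1.2\sqrt n\big).$$

For $t<n$ we have $u_t=r_t+v_t$. So $\|u_{0:n-1}\|$ concentrates at $\sqrt n$ if $\epsilon=-1$, and at $\sqrt{2n}$ if $\epsilon=1$. With probability at least $1-Ce^{-cT}$, the second plant has $G_n(\mathbf u)=2\epsilon$. On this event the two trajectories coincide, while the two plant outputs differ by $2$. Apply a union bound over the $N+1$ trajectories. ∎

## 5 PAC-Bayesian recovery of the plant with a noise model

When a class of noise filters is available, Theorem 1 gives faster rates for the ordinary least-squares criterion. Call $\mathbf H$ *monic* if $\mathbf H-\mathbf I$ is strictly causal. A monic operator has a monic inverse.

**Assumption 4.** We have $\mathbf v=\mathbf H(\mathbf e)$. Each $e_t$ is a centered $\sigma_e$-Lipschitz function of $\xi_t$, and the $\xi_t$ are independent standard Gaussian vectors. The true filter and all candidate filters $\hat{\mathbf H}$ are monic, have gain at most $\gamma_H$, and map $\mathbf e$ to a centered signal.

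The centering condition holds for all linear filters, and for odd filters when $\mathbf e$ is symmetric. Assumption 2 follows with $s=\gamma_H\sigma_e$.

For a pair $\vartheta=(\hat{\mathbf G},\hat{\mathbf H})$ with $\hat{\mathbf G}$ strictly causal, define the prediction loss and the empirical plant error:

$$
V(\vartheta)=\sum_n\big\|\hat{\mathbf H}^{-1}\big(\mathbf y^n-\hat{\mathbf G}(\mathbf u^n)\big)\big\|^2,\qquad \mathcal E(\vartheta)=\sum_n\|\Delta(\mathbf u^n)\|^2 .
$$

Let $V^\star=\sum_n\|\mathbf e^n\|^2$ be the loss of the true pair.

### 5.1 A bound on the plant error

**Theorem 3.** Let Assumptions 1 and 4 hold, and let $\mathcal P$ be a data-independent prior on pairs. For all $N,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies

$$
\mathbb E_{\mathcal Q}\mathcal E\le50\gamma_H^2(1+\kappa^2)\Big[\mathbb E_{\mathcal Q}V-V^\star+12\sigma_e^2\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\log\frac1\delta\Big)\Big]. \tag{16}
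$$

For any data-dependent $\mathcal Q$, the bound also holds in expectation without the term $\log(1/\delta)$.

If the class contains the true pair, replacing $V^\star$ by $\inf_\vartheta V(\vartheta)$ gives a certificate that depends only on the data and the stated constants.

**Proof.** We first strengthen (3) to an exponential inequality.

**Lemma 3.** If $g$ is centered and $2s$-Lipschitz, then for every $\Delta$,

$$
\mathbb E\exp\Big(\frac{\|\Delta(\mathbf u)\|^2}{400(1+\kappa^2)s^2}-\frac{\|\Delta(\mathbf u)-g(\xi)\|^2}{16s^2}\Big)\le1 .
$$

*Proof.* Divide $\Delta$ and $g$ by $2s$, so that $g$ is $1$-Lipschitz. Let $Q$ be a law of $(\xi,\mathbf u)$ under which $\Delta$ and $g$ are bounded. Put
$$k=\mathrm{KL}(Q\|P),\quad k_\xi=\mathrm{KL}(Q_\xi\|P_\xi),\quad \mathsf d=\mathbb E_Q\|\Delta-g\|^2,\quad \mathsf b=(1+\kappa^2)(4k+\mathsf d).$$
By (F3) and truncation, it suffices to show that $\mathbb E_Q\|\Delta\|^2\le25\mathsf b$ when $k<\infty$.

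Under $Q$, let $Y=g(\xi)+W$ with $W$ an independent standard Gaussian vector, and put $\mathsf i=I(\xi;Y)$. Comparison with $\mathcal N(\Delta(\mathbf u),I)$ gives $I(\xi;Y|\mathbf u)\le\mathsf d/2$. Hence $I(\mathbf u;Y)\ge\mathsf i-\mathsf d/2$. Apply T.3 to $Q(\cdot|Y)$ and average over $Y$:

$$
(k_\xi+\mathsf i)+(\mathsf i-\mathsf d/2)\le(1+\rho)(k+\mathsf i).
$$

Since $1-\rho\ge1/(2(1+\kappa^2))$, this yields $\mathsf i+k_\xi\le\mathsf b$.

Draw $\xi'$ from $Q_\xi(\cdot|Y)$, conditionally independently of $\xi$. The law of $(\xi,\xi')$ has divergence at most $2k_\xi+\mathsf i$ from the standard Gaussian. By (F6), $\mathbb E\|g(\xi)-g(\xi')\|^2\le4\mathsf i$. Apply (F2) to the $\sqrt2$-Lipschitz map $g(\xi)-g(\xi')$, and use that $g$ is centered:

$$
\|g\|_{L^2(P)}\le\sqrt{2\mathsf i}+\sqrt{4k_\xi+2\mathsf i}.
$$

A second application of (F2) gives $\|g\|_{L^2(Q)}\le\|g\|_{L^2(P)}+\sqrt{2k_\xi}\le4\sqrt{\mathsf b}$. Thus $\|\Delta\|_{L^2(Q)}\le\sqrt{\mathsf d}+4\sqrt{\mathsf b}\le5\sqrt{\mathsf b}$. ∎

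Fix $\vartheta$ and one trajectory. Let $\hat{\mathbf e}=\hat{\mathbf H}^{-1}(\mathbf y-\hat{\mathbf G}(\mathbf u))$ and $\tilde{\mathbf e}=\hat{\mathbf e}-\mathbf e$. Then $\Delta=\mathbf H(\mathbf e)-\hat{\mathbf H}(\hat{\mathbf e})$. The function $g=\mathbf H(\mathbf e)-\hat{\mathbf H}(\mathbf e)$ is centered and $2s$-Lipschitz in $\xi$, and $\|\Delta-g\|\le\gamma_H\|\tilde{\mathbf e}\|$. Lemma 3 gives

$$
\mathbb E\exp\Big(\frac{\|\Delta\|^2}{400(1+\kappa^2)s^2}-\frac{\|\tilde{\mathbf e}\|^2}{16\sigma_e^2}\Big)\le1 .
$$

Because the filters are monic, $\tilde e_t$ is determined by $\mathbf r$ and $e_{0:t-1}$. Applying (F1) conditionally at each time to $-\langle e_t,\tilde e_t\rangle/(2\sigma_e^2)$ gives

$$
\mathbb E\exp\Big(\frac{\|\tilde{\mathbf e}\|^2}{8\sigma_e^2}-\frac{\|\hat{\mathbf e}\|^2-\|\mathbf e\|^2}{4\sigma_e^2}\Big)\le1 .
$$

Hölder's inequality with weights $2/3$ and $1/3$ cancels $\|\tilde{\mathbf e}\|^2$. Multiplying over trajectories gives

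$$
\mathbb E\exp\Big[\frac1{12\sigma_e^2}\Big(\frac{\mathcal E(\vartheta)}{50\gamma_H^2(1+\kappa^2)}-V(\vartheta)+V^\star\Big)\Big]\le1 .
$$

Integrate over $\mathcal P$ and use (F3). Markov's inequality gives (16), and Jensen's inequality gives the version in expectation. ∎

### 5.2 Rates for the Gibbs posterior

Let $\pi$ be a prior on a countable set of candidate filters whose inverses also have gain at most $\gamma_H$. Define

$$
\mathcal R=\inf_{\hat{\mathbf H}}\Big\{\log\frac1{\pi(\hat{\mathbf H})}+\frac N{\sigma_e^2}\,\mathbb E\|\hat{\mathbf H}^{-1}(\mathbf v)-\mathbf e\|^2\Big\},\qquad
\mathcal C=d\log\big(2+2\gamma_H^2\Gamma B\sqrt N\big)+\mathcal R .
$$

**Corollary 2.** Let Assumptions 1, 3 and 4 hold, and suppose that $(\xi,\mathbf r/\sigma)\mapsto\omega$ is $\sigma_\omega$-Lipschitz. Let $\mathcal P$ be the product of the uniform law on the parameter ball and $\pi$. Draw $(\theta,\hat{\mathbf H})$ from $\mathcal Q\propto\mathcal P\,e^{-V/(24\sigma_e^2)}$. Then, in expectation over the data, the draw and a fresh trajectory,

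$$
\frac1T\,\mathbb E\|\hat{\mathbf S}^\theta(\omega)-\mathbf S(\omega)\|^2\le C\big[(1+\gamma_S\gamma_K)^2(1+\kappa^2)s^2+\gamma_S^2\sigma_\omega^2\big]\frac{\mathcal C}{NT}.
$$

The Lipschitz condition is an incremental stability property of the true loop. For linear $\mathbf K$ we have $\omega=\mathbf r+\mathbf K\mathbf v$, so it always holds with $\sigma_\omega^2=\sigma^2(1+\kappa^2)$.

**Proof.** By (F3), $\mathcal Q$ minimizes $\mathbb E_{\mathcal Q}V+24\sigma_e^2\,\mathrm{KL}(\mathcal Q\|\mathcal P)$. Compare it with the law that fixes one $\hat{\mathbf H}$ and is uniform on the parameters within $\epsilon=1/(1+\gamma_H^2\Gamma B\sqrt N)$ of $\theta^\star$. That law has divergence at most $d\log(2/\epsilon)+\log(1/\pi(\hat{\mathbf H}))$. For each pair in its support, (2) and Assumption 3 give

$$
\mathbb E(V-V^\star)=N\,\mathbb E\|\tilde{\mathbf e}\|^2\le2N\,\mathbb E\|\hat{\mathbf H}^{-1}(\mathbf v)-\mathbf e\|^2+2\sigma_e^2 .
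$$

Theorem 3 in expectation therefore yields

$$
\frac{\mathbb E\,\mathbb E_{\mathcal Q}\mathcal E}{50\gamma_H^2(1+\kappa^2)}+12\sigma_e^2\,\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P)\le C\sigma_e^2\,\mathcal C. \tag{17}
$$

For fixed $\theta$, the error $X=\|\hat{\mathbf S}^\theta(\omega)-\mathbf S(\omega)\|$ is $L$-Lipschitz in $(\xi,\mathbf r/\sigma)$, with $L=2\gamma_S\sigma_\omega$. Facts (F2) and (F3) give $\mathbb E\exp[(\mathbb EX^2-2X^2)/(4L^2)]\le1$. Multiply over trajectories, integrate over $\mathcal P$, and use (F3) as before. With (2), the error on a fresh trajectory satisfies

$$
N\,\mathbb EX^2\le2(1+\gamma_S\gamma_K)^2\,\mathbb E\,\mathbb E_{\mathcal Q}\mathcal E+4L^2\,\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal P).
$$

Now apply (17). ∎

**Remark 2 (Unknown spectrum).** Suppose that $\mathbf H$ is any monic LTI filter such that $\mathbf H$ and $\mathbf H^{-1}$ have gain at most $\gamma_H$. The first $T$ impulse-response coefficients of the inverses of such filters lie in a ball of radius $\gamma_H\sqrt{d_y}$ in dimension $d_y^2T$. A coefficient error of norm $\epsilon$ gives $\mathbb E\|\hat{\mathbf H}^{-1}\mathbf v-\mathbf e\|^2\le s^2T\epsilon^2$. A uniform prior on a net with $\epsilon=\sqrt{d_y/N}/\gamma_H$ thus has $\mathcal R\le Cd_y^2T\log(2\gamma_HN)$.

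For fixed gains and $B$ polynomial in $T$, Corollary 2 then gives error $O\big((d+d_y^2)\log(2N)/N\big)$. This holds uniformly in $T$, including for unstable plants. If the models instead have bounded open-loop gain and $\mathbf H$ belongs to a fixed finite set, the error is $O\big(d\log(2NT)/(NT)\big)$, even for $N=1$.

## 6 Conclusions and future work

Under Gaussian excitation and finite-gain output noise, feedback reduces the informativity of a nonlinear experiment by at most the factor $1+\kappa^2$ known from linear theory. A plant in a finite class, or in a Lipschitz ICI class, can be recovered on closed-loop inputs without modeling the noise. For fixed $\kappa$, this takes a number of experiments that is quasi-polynomial in the horizon. With a suitable class of noise filters, the prediction loss certifies the plant itself.

Several questions remain open. We do not know whether the dependence on $T$ in Theorem 2 can be made polynomial, or whether its exponent in $1/\varepsilon$ is necessary. The replay estimator enumerates a model class, so an efficient implementation is still needed, and we report no numerical experiments. Process noise that enters the dynamics nonlinearly is not covered.
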